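# Regret Scaling with the Variance of the Optimal Policy in Stochastic Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a goal-oriented task contains both gains and costs, the return of a bad policy can fluctuate far more than the return of the optimal one. The known regret bound for these *stochastic path* problems scales with the worst policy. Dann, Wei and Zimmert (2023) left open whether it can scale instead with $R_\star$, the root second moment of the optimal return, when $R_\star$ is known. We answer this question positively with TOSP, a polynomial-time algorithm based on truncated optimism. With $S$ states, $A$ actions and $K$ episodes, its regret is $\widetilde O(R_\star\sqrt{SAK}+R_\star S^2A)$, even when some policies never terminate. Given only a guess $\sigma$ of the standard deviation $\sigma_\star$ of the optimal return, its leading term is $(\sigma+\sigma_\star^2/\sigma)\sqrt{SAK}$. In particular, it needs no prior knowledge to achieve the leading term $(1+\sigma_\star^2)\sqrt{SAK}$. We also prove that this quadratic dependence is unavoidable, and that TOSP attains the optimal trade-off between low-variance and high-variance problems up to logarithmic factors.

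## 1 Introduction

Many reinforcement learning (RL) tasks run until a terminal state is reached, and the agent is evaluated by the total reward collected on the way. When the dynamics are unknown, it has to pay for information by trying actions that may be suboptimal, and the *regret* measures this cost. If all rewards are non-positive, the task is a stochastic shortest path (SSP) problem [1], for which optimistic algorithms are nearly minimax optimal [2, 3]. Dann, Wei and Zimmert [4] initiated the study of regret in general *stochastic path* (SP) problems, where rewards have both signs.

**Risky policies and unknown scale.** Given the largest absolute optimal value $B_\star$, the algorithm of [4] has regret

$$\widetilde O\big(R\sqrt{SAK}+R_{\max}SA+B_\star S^2A\big).$$

Here $R^2$ is the largest second moment of the return of *any* policy, and $R_{\max}$ is the same quantity as $R$, maximised over starting states. These parameters can be large for reasons unrelated to good behaviour. Consider an agent that may repeatedly accept a slightly unfavourable bet. The optimal policy always declines, but $R$ grows with the number of opportunities to bet. If the agent can walk into a wall forever at a cost, then $R=+\infty$.

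For this reason, [4] ask whether $R$ can be replaced by the analogous quantity $R_\star$ of the optimal policy. They show that this is impossible when $R_\star$ is unknown, and they leave open the case where it is known. They also give procedures that adapt to an unknown $B_\star$, but only for rewards of a single sign.

Variance-dependent bounds in other RL settings have a similar limitation. They involve the worst state-action pair [5], the worst policy [6], or the variance accumulated by the learner itself [6, 7]. This comes from the Bernstein bonus: the noisier an action is, the longer an optimistic algorithm keeps trying it.

Fruit, Pirotta and Lazaric [8] met a related obstacle in average-reward problems, where unreachable states make the diameter infinite and attract an optimistic learner forever. Their algorithm TUCRL *truncates* optimism. Once a pair has been tried about $\sqrt{t/SA}$ times, its transitions to unseen states are discarded, although the data do not exclude them. The true model may then lie outside the plausible set. However, exploration has a budget that does not depend on the diameter, and the growing threshold reopens every discarded possibility.

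In this paper, we limit optimism in a similar spirit to handle variance and scale. Our algorithm TOSP gives each state-action pair an exploration budget that is independent of its variance, and it caps all values at a growing level (Sec. 3). It achieves $\widetilde O(R_\star\sqrt{SAK}+R_\star S^2A)$ regret when $R_\star$ is known, which settles the question of [4]. Without any prior knowledge, its regret still depends only on the optimal policy, apart from logarithmic factors. It does not need the assumption of [4] that all policies terminate. In Sec. 4 we show that the price it pays for not knowing the variance is optimal.

Several ingredients come from earlier work. Penalising a second moment to obtain a bound in terms of the comparator's own variance is known in supervised learning [9], prediction with expert advice [10] and bandits [11]. Monotone variance-aware Bellman operators appear in [12], and the use of a fixed reference value function in [13]. Clipping values at a level that grows with the horizon is used in [7]. Doubling the scale when optimistic values leave their range is used in [2, 4].

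## 2 Preliminaries

An SP problem has a set $\mathcal S$ of $S$ states, an initial state $s_{\rm in}\in\mathcal S$, a terminal state $\bot\notin\mathcal S$, and $A$ actions. Each pair $(s,a)$ has a reward $r(s,a)\in[-1,1]$ and a transition distribution $p_{sa}$ on $\mathcal S\cup\{\bot\}$. We denote by $\Gamma\le S+1$ the largest support size of these distributions.

Every function $v$ on $\mathcal S$ is extended by $v(\bot)=0$. For a distribution $q$, we write $qv$ for the mean of $v$ and $\mathbb V(q,v)$ for its variance. We often use two facts: $\mathbb V(q,u+v)\le2\mathbb V(q,u)+2\mathbb V(q,v)$, and $\mathbb V(q,\varphi\circ v)\le c^2\mathbb V(q,v)$ when $\varphi$ is $c$-Lipschitz.

A stationary deterministic policy $\pi$ is *proper* if it reaches $\bot$ almost surely from every state. Let $G$ be the total reward until termination. For a proper policy we define

$$V^\pi(s)=\mathbb E^\pi_s[G],\qquad \sigma_\pi^2=\mathrm{Var}^\pi_{s_{\rm in}}(G),\qquad R_\pi=\max\Big\{1,\ \max_s\sqrt{\mathbb E_s^\pi[G^2]}\Big\}.$$

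These quantities are finite, and $\sigma_\pi\le R_\pi$.

**Assumption 1.** *A proper policy exists. Under every stationary deterministic policy, every recurrent class other than $\{\bot\}$ has strictly negative average reward.*

This is the classical condition of [1], and it holds in particular when all policies are proper. Under it, the equation $V(s)=\max_a\{r(s,a)+p_{sa}V\}$ has a finite solution and some proper policy $\pi^\star$ is optimal [1]. We write $\sigma_\star=\sigma_{\pi^\star}$ and $R_\star=R_{\pi^\star}$.

**Learning problem.** As in [4], rewards are known and transitions are unknown. At step $t$ the learner plays $a_t$ in $s_t$, receives $r_t=r(s_t,a_t)$ and observes $s_t'\sim p_{s_ta_t}$. If $s'_t=\bot$, a new episode starts from $s_{t+1}=s_{\rm in}$. Otherwise $s_{t+1}=s_t'$. Let $T_K$ be the total length of the first $K$ episodes. The regret against a proper policy $\pi$ is

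$$\Delta_\pi(K)=K\,V^\pi(s_{\rm in})-\sum_{t=1}^{T_K}r_t,$$

and $\Delta(K)=\Delta_{\pi^\star}(K)$. The notation $\widetilde O$ hides logarithmic factors, including $\ln T_K$.

## 3 Truncated Optimism for Stochastic Paths (TOSP)

After $n$ visits to a pair, a Bernstein bonus is of order $\sqrt{\mathbb V\ell/n}$, where $\ell$ is a logarithmic term. For every $H>0$,

$$\sqrt{\mathbb V\ell/n}\ \le\ \mathbb V/H+H\ell/n .$$

The second term sums to $\widetilde O(H)$ over all visits to the pair, whatever its variance. TOSP keeps this term and *subtracts* the first, so that the fluctuations of its own return are accounted for in its plan. With $H\approx\sigma\sqrt{k/SA}$ in episode $k$, the bonus exceeds $\sigma$ only during the first $\widetilde O(\sqrt{k/SA})$ visits. This is the analogue of the threshold of TUCRL. Since an unobserved transition could lead to an arbitrarily valuable state, TOSP also caps all values at a level $B$.

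Formally, call $(B,H)$ *admissible* if both are powers of two, $B\ge1$ and $H\ge512B$. Let $[\cdot]_B$ be the projection onto $[-B,B]$. Consider a pair $(s,a)$ with $n\ge1$ samples and empirical distribution $\widehat p_{sa}$, and set $\ell=\ln(S^2An^2H/\delta)$. For $v\in[-B,B]^{\mathcal S}$ we define

$$\widehat Qv(s,a)=r(s,a)+\widehat p_{sa}v-\frac{\mathbb V(\widehat p_{sa},v)}{H}+\frac{33H\ell}{n},\qquad \widehat{\mathcal T}v(s)=\Big[\max_a\widehat Qv(s,a)\Big]_B. \tag{1}$$

For a pair with no samples we set $\widehat Qv(s,a)=B$.

> **Algorithm TOSP**
>
> **Input:** confidence $\delta\in(0,1)$, and positive non-decreasing sequences $(h_k)$ and $(b_k)$.
>
> **Initialization:** $B=1$.
>
> **For** $t=1,2,\dots$, with $k$ the current episode, **do**
>
> 1. If $t$ starts an episode, or step $t-1$ brought a visit count to one of $1,2,4,\dots$, then plan:
>    - (a) Freeze the current counts and empirical distributions for use in (1). Double $B$ until $B\ge b_k$.
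>    - (b) Let $H$ be the smallest power of two with $H\ge\max\{h_k,512B\}$.
>    - (c) Starting from $v\equiv B$, repeat $v\leftarrow\widehat{\mathcal T}v$ until $\|v-\widehat{\mathcal T}v\|_\infty\le B/t$.
>    - (d) If $\widehat{\mathcal T}v(s)=-B$ for some $s$, double $B$ and return to (b).
> 2. Play $a_t\in\arg\max_a\widehat Qv(s_t,a)$ and record the transition.

The two ends of the interval $[-B,B]$ play different roles. The upper end truncates optimism, and reaching it has no consequence. Reaching the lower end shows that $B$ is too small, so $B$ is doubled. Planning takes time polynomial in $S$, $A$ and $t$ (App. A).

### 3.1 Analysis of TOSP

The following bound holds against all proper policies simultaneously.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, all episodes of TOSP terminate, and for every proper policy $\pi$ and every $K\ge1$,*

$$\Delta_\pi(K)\le\sum_{k=1}^K\Big(\frac{8\sigma_\pi^2}{h_k}+c_k\,\mathbf 1\{b_k<2R_\pi\}\Big)+C\,SA\,\big(h_K+\Gamma(b_K+R_\pi)\big)L^2 .$$

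*Here $C$ is a numerical constant, $L=\ln\big(2SAT_K(h_K+b_K+R_\pi)/\delta\big)$ and $c_k=3R_\pi$. Whenever $b_k\ge2S$, one may instead take $c_k=16S\sigma_\pi^2/b_k$.*

The sum is the value lost through truncation, and the last term is the exploration budget. Policies other than $\pi$ affect the bound only through $\ln T_K$. Different schedules correspond to different amounts of prior knowledge.

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$, for all $K$.*

1. *(Known scale.) Let $\rho\ge R_\star$ and $\sigma\ge\sigma_\star$, with $\sigma>0$. If $h_k=\sigma\sqrt{k/SA}$ and $b_k=2\rho$, then*
$$\Delta(K)=\widetilde O\big(\sigma\sqrt{SAK}+\rho\,\Gamma SA\big).$$
2. *(A guess of the variance.) Let $\sigma>0$ be arbitrary. If $h_k=\sigma\sqrt{k/SA}$ and $b_k=2S+h_k/S$, then*
$$\Delta(K)=\widetilde O\Big(\big(1+\sigma_\star^2/\sigma^2\big)\big(\sigma\sqrt{SAK}+R_\star S^4A\big)\Big).$$
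3. *(No knowledge, smaller additive term.) If $h_k=b_k=\sqrt{k/(S^2A)}$, then*
$$\Delta(K)=\widetilde O\big(R_\star^2S\sqrt{AK}+R_\star S^2A\big).$$

Point 1 with $\sigma=\rho=R_\star$ answers the question of [4]. Point 2 shows that a bound on $\sigma_\star$ alone gives the same leading term, with an additive term that is still linear in the unknown scale. With $\sigma=1$, it needs no knowledge at all.

The result also applies to finite-horizon problems with non-negative rewards summing to at most one, once the stage is included in the state. There $R_\star=1$, and point 1 replaces the maximum over policies in [6] by any known bound on the variance of the optimal policy.

We now outline the proof of Thm. 1. The details are in App. B.

**Optimism.** TOSP is not optimistic with respect to the optimal value function. We compare it instead with the true problem under a stronger variance penalty:

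$$\mathcal T^\circ v(s)=\Big[\max_a\Big\{r(s,a)+p_{sa}v-\frac{2\,\mathbb V(p_{sa},v)}H\Big\}\Big]_B .$$

This operator is monotone on $[-B,B]^{\mathcal S}$ (App. A). By the Knaster–Tarski theorem it has a greatest fixed point $v^\circ$, and $v^\circ\ge w$ whenever $w\le\mathcal T^\circ w$. The function $v^\circ$ depends on $(B,H)$ but not on the data. The first lemma shows that truncation nearly preserves the value of every low-variance policy.

**Lemma 1.** *Let $(B,H)$ be admissible and let $\pi$ be proper.*

*(a) If $B\ge2R_\pi$, then $v^\circ>-B$ everywhere and $v^\circ(s_{\rm in})\ge V^\pi(s_{\rm in})-8\sigma_\pi^2/H$.*

*(b) If $B\ge2S$, then $v^\circ(s_{\rm in})\ge V^\pi(s_{\rm in})-16S\sigma_\pi^2/B$.*

Part (b) applies even when some values of $\pi$ lie far above the cap. In a finite problem, a large value forces a large variance, so a low-variance policy rarely reaches such states.

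The next two lemmas hold on a high-probability event $\mathcal E$ defined in App. B.2.

**Lemma 2.** *On $\mathcal E$, every iterate in step 1(c) satisfies $v\ge\widehat{\mathcal T}v\ge v^\circ$.*

**Per-step regret.** It remains to show that the learner collects the value it plans for. A standard analysis would leave us with the variance accumulated along the learner's trajectory, which is where $R$ enters. We avoid this term by adding a quadratic correction to the planned value:

$$U=v+\frac{(v-v^\circ)^2}{64B}.$$

**Lemma 3.** *On $\mathcal E$, suppose that TOSP plays $a$ in $s$. Let $n$ be the frozen count of this pair, replaced by $1$ if it is zero. Then*

$$r(s,a)+p_{sa}U-U(s)\ \ge\ \frac{\mathbb V(p_{sa},U)}{32H}-\frac{550(H+\Gamma B)\ell}{n}.$$

The positive variance term cancels the one that appears when we bound the martingale $\sum_t\big(p_{s_ta_t}U-U(s_t')\big)$. The last term sums to $\widetilde O(SA(H+\Gamma B))$. Telescoping $U$ within episodes and applying Lem. 1 and 2 gives the theorem.

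## 4 Exploration-exploitation dilemma with unknown variance

The leading term in Cor. 1 is linear in $\sigma_\star$ when it is known and quadratic when it is not. We now show that every algorithm faces this trade-off. The result is a quantitative form of the impossibility result of [4], in the spirit of the regret frontier for bandits [14].

**Example 1.** Fix $u\ge1$ and $\varepsilon\in(0,1/2]$. The states are $s_{\rm in}$, two payoff states $x^+$ and $x^-$, and $S-3$ *tables*.

- In $s_{\rm in}$, every action moves to each table with probability $u/(1+(S-3)u)$, and terminates otherwise.
- At a table, the first action returns to $s_{\rm in}$. Every other action is a *bet*, which leads to $x^+$ with probability $(1-\varepsilon)/2$ and to $x^-$ otherwise.
- In $x^\pm$, every action gives reward $\pm1$ and returns to $s_{\rm in}$. All other rewards are zero.

Call this problem $M_0$. It has $d=(S-3)(A-1)$ bets. For each bet $j$, let $M_j$ be the problem in which the two probabilities of bet $j$ are exchanged.

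In $M_0$ the optimal policy never bets, so $\sigma_\star=0$ and $R_\star=1$. In $M_j$ it takes the favourable bet $u$ times per episode on average. Finding this bet costs about $d/\varepsilon$ in $M_0$, while missing it costs $\varepsilon uK$ in $M_j$.

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $K\ge32$ and $\rho\ge3$. Consider the problems with $S$ states and $A$ actions in which every policy terminates within $S\rho^2$ expected steps from every state. For any algorithm, let $X$ be the supremum of $\mathbb E[\Delta(K)]$ over those with $R_\star=1$, and $Y$ the supremum over those with $R_\star\le\rho$. Then*

$$Y\ \ge\ \min\Big\{\frac{\rho K}{96},\ \frac{\rho^2\,(S-3)(A-1)K}{3456\,X}\Big\}.$$

The proof is in App. C. Episode lengths in this class have geometric tails, so Thm. 1 with polynomially small $\delta$ also bounds the expected regret, and the two theorems can be compared.

First, $Y\ge X$ gives $Y=\Omega(\rho\sqrt{SAK})$ for $K\ge SA$. The leading term in point 1 of Cor. 1 is therefore optimal.

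Second, suppose an algorithm without prior knowledge has regret $\widetilde O\big(R_\star^\alpha\sqrt{SAK}+\mathrm{poly}(R_\star,S,A)\big)$. Taking $K$ to be a large power of $\rho$ and letting $\rho\to\infty$ shows that $\alpha\ge2$. Point 2 with $\sigma=1$ attains $\alpha=2$.

Finally, TOSP attains the intermediate trade-offs. Let $K\ge4\rho^2S^3A$ and $\sqrt{SAK}\le x\le\rho\sqrt{SAK}$, and take $h_k\equiv x/(SA)$ and $b_k\equiv x/(S^2A)\ge2\rho$. Then Thm. 1 gives $X=\widetilde O(x)$ and $Y=\widetilde O(\rho^2SAK/x)$. In this range, the optimal trade-off is thus $XY=\widetilde\Theta(\rho^2SAK)$.

## 5 Conclusion

Truncated optimism makes it possible to learn stochastic path problems at a rate governed by the variance of the optimal policy, however risky the other policies are. The leading term is linear in $\sigma_\star$ when it is known, and it is necessarily quadratic otherwise. We leave three questions open: **1)** whether the factors $\Gamma SA$ and $S^4A$ in the additive terms can be reduced to $SA$, **2)** whether the logarithmic dependence on the number of steps can be removed, and **3)** whether similar guarantees hold with function approximation.

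## A Algorithmic Details

**Monotonicity.** Let $q$ be a distribution and $\kappa\in\{1,2\}$. On $[-B,B]^{\mathcal S}$,

$$\frac{\partial}{\partial v(s')}\Big(qv-\frac{\kappa\,\mathbb V(q,v)}H\Big)=q(s')\Big(1-\frac{2\kappa\,(v(s')-qv)}H\Big)\ge q(s')\Big(1-\frac{8B}H\Big)\ge0 .$$

Maxima and projections preserve monotonicity, so both $\widehat{\mathcal T}$ and $\mathcal T^\circ$ are monotone.

**Running time.** The iterates of step 1(c) start from the top element, so they are non-increasing. Each update lowers some coordinate by more than $B/t$. There are therefore at most $2St$ updates, each taking $O(S^2A)$ operations. Once $33H\ge t$, every bonus is at least one and $\widehat{\mathcal T}0\ge0$. All iterates are then non-negative, so step 1(d) is triggered $O(\ln(2t))$ times.

## B Regret of TOSP

### B.1 The value lost through truncation (proof of Lem. 1)

Write $V=V^\pi$ and $z(s)=\mathrm{Var}_s^\pi(G)$. Along a trajectory of $\pi$ from $s$, the variables $\xi_i=r_i+V(s_{i+1})-V(s_i)$ are martingale differences whose sum is $G-V(s)$. Hence, with $p=p_{s\pi(s)}$,

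$$z(s)=\mathbb E^\pi_s\sum_i\xi_i^2=\mathbb V(p,V)+pz. \tag{2}$$

**Large values force large variances.** We claim that

$$V(s)\le S+\sqrt{Sz(s)}. \tag{3}$$

Consider the steps at which $V(s_{i+1})$ reaches a new strict minimum along the trajectory. They end in distinct states other than $s$, so there are at most $S$ of them. The trajectory ends at $V(\bot)=0$, so the drops $V(s_i)-V(s_{i+1})$ at these steps sum to at least $V(s)$. Since $|r_i|\le1$, the corresponding $-\xi_i$ sum to at least $V(s)-S$. By Cauchy–Schwarz, $\sum_i\xi_i^2\ge(V(s)-S)_+^2/S$ almost surely. Taking expectations gives (3).

**A candidate subsolution.** Set

$$(Z,\theta)=\Big(R_\pi^2,\ \frac8H\Big)\ \text{ in case (a)},\qquad (Z,\theta)=\Big(\frac{B^2}{4S},\ \frac{16S}B\Big)\ \text{ in case (b)}.$$

In both cases, $H\ge512B$ implies

$$8/H\le\theta\le H/(16Z). \tag{4}$$

Let $\psi(y)=\theta\big(y-y^2/(4Z)\big)$ on $[0,Z]$, extended linearly with slope $\theta/2$ beyond $Z$. This function is concave, with $\psi(0)=0$ and $\theta/2\le\psi'\le\theta$. Define

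$$f=V-\psi(z),\qquad w=\max\{f,-B\},\qquad \bar z=\min\{z,Z\}.$$

We claim that

$$w=\max\big\{-B,\ \min\{V,B\}-\psi(\bar z)\big\}. \tag{5}$$

If $z(s)\le Z$, then $V(s)\le B$. This holds in case (a) because $V\le R_\pi$, and in case (b) by (3). So (5) holds at $s$.

If $z(s)>Z$, we are in case (b) and $\sqrt{Sz(s)}>B/2\ge S$. By (3), $V(s)\le2\sqrt{Sz(s)}\le4Sz(s)/B$, whereas $\psi(z(s))\ge8Sz(s)/B$. Thus $f(s)<-B$. Since $\psi(Z)=3B$, both sides of (5) equal $-B$.

It follows from (5) that $w\in[-B,B]^{\mathcal S}$ and that, for every distribution $p$,

$$\mathbb V(p,w)\le2\mathbb V(p,V)+2\theta^2\mathbb V(p,\bar z). \tag{6}$$

**Verification.** We show that $w\le\mathcal T^\circ w$. This is immediate where $w(s)=-B$. Otherwise $w(s)=f(s)$ and $z(s)\le Z$. Let $p=p_{s\pi(s)}$ and $m=pz$, so that $m\le z(s)\le Z$ by (2). For all $y\ge0$,

$$\psi(y)\le\psi(m)+\psi'(m)(y-m)-\frac{\theta}{4Z}\big(\min\{y,Z\}-m\big)^2 .$$

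Indeed, this is an equality for $y\le Z$, and it extends beyond $Z$ because $\psi'(m)\ge\theta/2$. Averaging under $p$ gives $\psi(m)-p\psi(z)\ge\frac\theta{4Z}\mathbb V(p,\bar z)$. By (2), we also have $\psi(z(s))-\psi(m)\ge\frac\theta2\mathbb V(p,V)$. Using $w\ge f$, and then (4) and (6),

$$r(s,\pi(s))+pw-w(s)\ \ge\ \psi(z(s))-p\psi(z)\ \ge\ \frac\theta2\mathbb V(p,V)+\frac\theta{4Z}\mathbb V(p,\bar z)\ \ge\ \frac{2\mathbb V(p,w)}H .$$

Hence $w\le\mathcal T^\circ w$, and so $v^\circ\ge w\ge V-\theta z$. Evaluating at $s_{\rm in}$ gives both value bounds. In case (a), we also get $v^\circ\ge-R_\pi-8R_\pi^2/H>-2R_\pi\ge-B$. ∎

### B.2 Concentration and optimism (proof of Lem. 2)

We use the following form of Freedman's inequality. If $(X_i)$ are martingale differences with $|X_i|\le1/\lambda$, then with probability at least $1-e^{-\ell}$, for all $m$,

$$\sum_{i\le m}X_i\le\lambda\sum_{i\le m}\mathbb E[X_i^2\mid\mathcal F_{i-1}]+\frac\ell\lambda. \tag{7}$$

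It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality.

We may assume that the successive transitions from each pair are drawn in advance as an i.i.d. sequence. Fix a pair with distribution $p$, a sample size $n\ge1$ and an admissible $(B,H)$. Let $\widehat p$ be the empirical distribution of the first $n$ samples, and let $x=\mathbb V(p,v^\circ)$. Consider the inequalities

$$|(\widehat p-p)v^\circ|\le\frac{x}{32H}+\frac{32H\ell}n, \tag{8}$$

$$\big|(\widehat p-p)(v^\circ-pv^\circ)^2\big|\le\frac x4+\frac{16B^2\ell}n, \tag{9}$$

$$|\widehat p(s')-p(s')|\le\sqrt{\frac{2p(s')\ell}n}+\frac\ell n\qquad\text{for all }s'. \tag{10}$$

Inequality (8) is (7) with $\lambda=1/(32H)$. Inequality (9) is (7) with $\lambda=1/(16B^2)$, using $p(v^\circ-pv^\circ)^4\le4B^2x$. Inequality (10) is Bernstein's inequality. Together they fail with probability at most $(2S+6)e^{-\ell}\le8Se^{-\ell}$.

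Let $\mathcal E$ be the event that (8)–(10) hold for all pairs, all $n$ and all admissible $(B,H)$. The sum of $1/H$ over admissible $(B,H)$ is $1/128$, so

$$\mathbb P(\mathcal E^c)\le8\delta\cdot\frac{\pi^2}6\cdot\frac1{128}\le\frac\delta2 .$$

We need two consequences. First,

$$\mathbb V(\widehat p,v^\circ)-x=(\widehat p-p)(v^\circ-pv^\circ)^2-\big((\widehat p-p)v^\circ\big)^2 .$$

Bounding the last square by $2B|(\widehat p-p)v^\circ|$ and using (8), (9) and $H\ge512B$ gives

$$|\mathbb V(\widehat p,v^\circ)-x|\le\frac x2+\frac{H^2\ell}n. \tag{11}$$

Second, let $g$ be any function on $\mathcal S\cup\{\bot\}$, possibly data-dependent, with $\|g\|_\infty\le1/\lambda$. Sum (10) over the support of $p$, using $|g(s')|\sqrt{2p(s')\ell/n}\le\lambda p(s')g(s')^2+\ell/(2\lambda n)$. This gives

$$|(\widehat p-p)g|\le\lambda\,pg^2+\frac{2\Gamma\ell}{\lambda n}. \tag{12}$$

We now prove Lem. 2. By (8) and (11), every sampled pair satisfies

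$$\widehat Qv^\circ(s,a)\ge r(s,a)+pv^\circ-\Big(\frac1{32}+\frac32\Big)\frac xH\ge r(s,a)+pv^\circ-\frac{2x}H .$$

Pairs with no samples have value $B$. Hence $\widehat{\mathcal T}v^\circ\ge\mathcal T^\circ v^\circ=v^\circ$. The iteration starts above $v^\circ$, so by monotonicity it stays above $v^\circ$. It is non-increasing by App. A. ∎

### B.3 Per-step regret (proof of Lem. 3)

Note that $|U|\le2B$ and $U(\bot)=0$. If the pair has no samples, the left-hand side in the lemma is at least $-5B$ and the variance term is at most $B$, so the claim holds.

Assume now that $n\ge1$. Write $r=r(s,a)$, $p=p_{sa}$ and

$$e=v-v^\circ,\qquad x=\mathbb V(p,v^\circ),\qquad y=\mathbb V(p,e),\qquad \omega=\frac{513(H+\Gamma B)\ell}n .$$

By Lem. 2, $0\le e\le2B$.

**The planned value.** After planning, $\widehat{\mathcal T}v(s)>-B$, so the greedy action satisfies $\widehat Qv(s,a)\ge\widehat{\mathcal T}v(s)$. The stopping tolerance is at most $B/n\le H\ell/n$. Therefore

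$$v(s)\le r+\widehat pv-\frac{\mathbb V(\widehat p,v)}H+\frac{34H\ell}n. \tag{13}$$

Apply (12) to $g=e-pe$ with $\lambda=1/(256B)$, and to $g=(e-pe)^2$ with $\lambda=1/(4B^2)$. We obtain

$$|(\widehat p-p)e|\le\frac y{256B}+\frac{512\,\Gamma B\ell}n,\qquad \mathbb V(\widehat p,e)\le2y+\frac{8\Gamma B^2\ell}n. \tag{14}$$

Since $\mathbb V(\widehat p,v)\ge\frac12\mathbb V(\widehat p,v^\circ)-\mathbb V(\widehat p,e)$, inequalities (11) and (14) with $H\ge512B$ yield

$$\frac{\mathbb V(\widehat p,v)}H\ge\frac x{4H}-\frac y{256B}-\frac{(H+\Gamma B)\ell}n .$$

Substitute this into (13), and bound $(\widehat p-p)v=(\widehat p-p)v^\circ+(\widehat p-p)e$ by (8) and (14). This gives

$$D:=v(s)-r-pv\ \le\ -\frac{7x}{32H}+\frac y{128B}+\omega. \tag{15}$$

**The quadratic correction.** If $v^\circ(s)=B$, then $e(s)=0\le pe$. Otherwise the fixed point equation gives $v^\circ(s)\ge r+pv^\circ-2x/H$, so that $e(s)-pe\le D+2x/H$. In both cases,

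$$(e(s)-pe)_+\le\frac{2x}H+\frac y{128B}+\omega .$$

Moreover,

$$p(e^2)-e(s)^2=y-\big(e(s)^2-(pe)^2\big)\ge y-4B\,(e(s)-pe)_+ .$$

Combining these two inequalities with (15),

$$
\begin{aligned}
r+pU-U(s)&=-D+\frac{p(e^2)-e(s)^2}{64B}\\
&\ge\frac{7x}{32H}-\frac y{128B}-\omega+\frac y{64B}-\frac1{16}\Big(\frac{2x}H+\frac y{128B}+\omega\Big)\\
&\ge\frac{3x}{32H}+\frac y{256B}-\frac{17}{16}\,\omega .
\end{aligned}
$$

Finally, $U=v^\circ+\varphi(e)$, where $\varphi(e)=e+e^2/(64B)$ is $\frac{17}{16}$-Lipschitz on $[0,2B]$. Hence $\mathbb V(p,U)\le2x+3y$, and

$$\frac{\mathbb V(p,U)}{32H}\le\frac{3x}{32H}+\frac y{256B}.$$

Since $\frac{17}{16}\cdot513\le550$, the lemma follows. ∎

### B.4 Completing the regret bound (proof of Thm. 1)

We add a subscript $t$ to the quantities in force at step $t$, and write $p_t=p_{s_ta_t}$.

**The martingale term.** For each admissible $(B,H)$, apply (7) with $\lambda=1/(32H)$ and failure probability $\delta/H$ to

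$$\big(p_tU_t-U_t(s_t')\big)\,\mathbf 1\{(B_t,H_t)=(B,H)\}.$$

The total failure probability is $\delta/128$. We work on the intersection of these events with $\mathcal E$. It has probability at least $1-\delta$ and does not depend on the comparator.

**The scale stays bounded.** Fix a proper policy $\pi$ and a step $T$ in episode $K$. By Lem. 1(a) and Lem. 2, step 1(d) is never triggered when $B\ge2R_\pi$. Thus, for $t\le T$,

$$B_t\le\bar B:=\max\{2b_K,4R_\pi\},\qquad H_t\le\bar H:=\max\{2h_K,512\bar B\}.$$

Both sequences are non-decreasing, so at most $2\log_2\bar H$ admissible pairs are used. Let $L_T$ denote $L$ with $T$ in place of $T_K$. Summing the martingale bounds over the pairs that are used gives

$$\sum_{t\le T}\big(p_tU_t-U_t(s'_t)\big)\le\sum_{t\le T}\frac{\mathbb V(p_t,U_t)}{32H_t}+O(\bar HL_T^2). \tag{16}$$

**Summing over steps.** At the $i$-th visit to a pair, the count $n$ of Lem. 3 is at least $i/2$. Hence $\sum_{t\le T}1/n_t\le2SA(1+\ln T)$. We sum Lem. 3 over $t\le T$ and use (16). The variance terms cancel, which leaves

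$$\sum_{t\le T}r_t\ge\sum_{t\le T}\big(U_t(s_t)-U_t(s_t')\big)-O\big(SA(\bar H+\Gamma\bar B)L_T^2\big).$$

Within an episode, the sum on the right telescopes except at planning steps. At most $SA(1+\log_2T)$ planning steps occur in the middle of an episode, and each costs at most $4\bar B$. An unfinished last episode costs at most $2\bar B$. Let $t_k$ be the first step of episode $k$. Since $U_t\ge v_t$ and $U_t(\bot)=0$,

$$\sum_{t\le T}r_t\ \ge\ \sum_{k\le K}v_{t_k}(s_{\rm in})-O\Big(SA\big(h_K+\Gamma(b_K+R_\pi)\big)L_T^2\Big). \tag{17}$$

**Episodes terminate.** There are finitely many stationary deterministic policies, so Assumption 1 remains true when a sufficiently small $\zeta>0$ is added to all rewards. The Bellman equation of the perturbed problem then provides a finite $F$ with $r(s,a)+p_{sa}F\le F(s)-\zeta$ for all pairs.

Suppose that some episode never ends. The strong law for bounded martingale differences then gives $\sum_{t\le T}r_t\le-\zeta T+o(T)$ almost surely. But $K$ stays fixed, so (17) gives $\sum_{t\le T}r_t\ge-O(\ln^2T)$. This is a contradiction.

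**Comparison with $\pi$.** If $B_{t_k}\ge2R_\pi$, then Lem. 2 and Lem. 1(a) give

$$v_{t_k}(s_{\rm in})\ge V^\pi(s_{\rm in})-8\sigma_\pi^2/h_k .$$

Otherwise $b_k\le B_{t_k}<2R_\pi$, and $v_{t_k}(s_{\rm in})\ge-2R_\pi\ge V^\pi(s_{\rm in})-3R_\pi$. If in addition $b_k\ge2S$, then Lem. 2 and Lem. 1(b) give $v_{t_k}(s_{\rm in})\ge V^\pi(s_{\rm in})-16S\sigma_\pi^2/b_k$. Inserting these bounds into (17) with $T=T_K$ proves the theorem. ∎

### B.5 Proof of Cor. 1

We apply Thm. 1 to $\pi^\star$, using $\sum_{k\le m}k^{-1/2}\le2\sqrt m$ and $\Gamma\le2S$. For $h_k=\sigma\sqrt{k/SA}$ we have

$$SAh_K=\sigma\sqrt{SAK},\qquad\sum_{k\le K}\frac{8\sigma_\star^2}{h_k}\le\frac{16\sigma_\star^2}{\sigma}\sqrt{SAK}.$$

In point 1 all indicators vanish, and the bound follows.

In point 2, we have $\Gamma SAb_K\le4S^3A+2SAh_K$. The indicator vanishes for $k\ge k_0:=4R_\star^2S^3A/\sigma^2$, and

$$\sum_{k<k_0}\frac{16S\sigma_\star^2}{b_k}\le\frac{16S^2\sigma_\star^2\sqrt{SA}}\sigma\cdot2\sqrt{k_0}=64\,\frac{\sigma_\star^2}{\sigma^2}\,R_\star S^4A .$$

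In point 3, we have $3R_\star\mathbf 1\{b_k<2R_\star\}\le6R_\star^2/b_k$. The sum in Thm. 1 is therefore at most $28R_\star^2S\sqrt{AK}$, and the last term is $\widetilde O(S\sqrt{AK}+R_\star S^2A)$. ∎

## C Proof of Thm. 2

We use Example 1 with

$$u=\frac{\rho^2}9,\qquad\varepsilon=\min\Big\{\frac1{2\sqrt u},\ \frac d{24X}\Big\}.$$

It suffices to prove that $Y\ge\varepsilon uK/16$.

**The problems belong to the class.** The sequence of visited tables does not depend on the actions. In one episode, the number of visits to a given table is geometric, with mean $u$ and variance $u(1+u)$. The expected time to termination from any state is at most $3(S-3)u+3\le S\rho^2$.

In $M_0$ we have $R_\star=1$. In $M_j$, the optimal policy takes bet $j$ and no other. Its return from $s_{\rm in}$ has mean $\varepsilon u$ and second moment $u+2\varepsilon^2u^2\le3u/2$. Starting elsewhere adds at most one reward $\pm1$, so $R_\star\le1+\sqrt{3u/2}\le\rho$.

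**A rarely tried bet.** If $X>\varepsilon duK/16$, the claim follows from $Y\ge X$. Assume therefore that $X\le\varepsilon duK/16$.

Let $N_j$ be the number of times bet $j$ is taken in $K$ episodes. The expected regret in $M_0$ is $\varepsilon\sum_j\mathbb E_0[N_j]\le X$. Hence some $j$ satisfies

$$\mathbb E_0[N_j]\le\frac X{\varepsilon d}\le\frac{uK}{16}.$$

Let $W\ge N_j$ be the total number of visits to the table of this bet. Markov's inequality gives $\mathbb P_0(N_j>uK/4)\le1/4$. Chebyshev's inequality gives $\mathbb P_0(W<uK/2)\le8/K\le1/4$. Thus

$$\mathbb P_0(W-N_j\ge uK/4)\ge1/2 .$$

**Change of measure.** The problems $M_0$ and $M_j$ differ only at bet $j$, and $T_K$ has finite expectation. By the chain rule for relative entropy and $\varepsilon\le1/2$,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)=\mathbb E_0[N_j]\;\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3\varepsilon X}d\le\frac18 .$$

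Pinsker's inequality then gives $\mathbb P_j(W-N_j\ge uK/4)\ge1/4$.

In $M_j$, the optimal expected reward over $K$ episodes is $\varepsilon uK=\varepsilon\,\mathbb E_j[W]$. The learner's expected reward is at most $\varepsilon\,\mathbb E_j[N_j]$. Therefore

$$Y\ge\varepsilon\,\mathbb E_j[W-N_j]\ge\frac{\varepsilon uK}{16}.\qquad∎$$
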